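# ELIMINATION ORDERINGS WITHIN A POLYLOGARITHMIC FACTOR OF OPTIMAL SIZE AND WORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic polynomial time algorithm that orders an arbitrary $n$-vertex graph for symmetric Gaussian elimination. The number of nonzeros in the Cholesky factor is within a factor $O(\log^3 n)$ of the minimum, the operation count within $O(\log^4 n)$, and the elimination tree height within $O(\log^2 n)$. Earlier guarantees for the first two measures grew polynomially with the maximum degree. For a circuit with $n$ nets of any sizes, the algorithm yields a cluster tree in which the number of pairs of nets that meet is within $O(\log^3 n)$ of the minimum. When only added edges are counted, we obtain the ratio $O(D\log^3(k+1))$, where $D$ is the degeneracy of the graph and $k$ is its minimum fill-in.

**Keywords and Phrases**

Elimination ordering, chordal completion, minimum fill-in, cluster tree, nested dissection, approximation algorithm.

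## 1 INTRODUCTION

An instance of the *Optimal Elimination Ordering* (OEO) problem is an undirected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbor in $A$. Given an ordering $\sigma$ of $V$, the *cluster* $C_\sigma(v)$ is the component containing $v$ in the subgraph induced by $v$ and its predecessors. Put $d_\sigma(v)=|N(C_\sigma(v))|$ and, for $p\ge1$,

$$cost_p(\sigma)=\sum_{v\in V}d_\sigma(v)^p. \tag{1}$$

OEO asks for an ordering of least $cost_p$. Suppose that $G$ is the nonzero pattern of a symmetric positive definite matrix. Barring numerical cancellation, $d_\sigma(v)$ is the number of nonzeros below the diagonal in column $v$ of the Cholesky factor [ROSE76]. So $cost_1$ is the size of the factor, and $cost_2$ is, up to a constant factor, the number of multiplications and divisions used to compute it. The minimum of $cost_1$ is also the least number of edges in a chordal supergraph of $G$. Subtracting $m$ gives the *minimum fill-in*.

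The same problem arises in circuit layout. Bhasker and Sahni [BHAS87] arrange the components of a circuit on a line by first merging them into a cluster tree. Their merging rule is greedy, and breaks ties in favor of merges that complete nets. It is natural to ask whether a provably good cluster tree can be found. If a tree is charged for each pair of nets that meet in it, this is OEO with $p=1$ (§2.1). Nets with many pins can give vertices of high degree.

When the layout is a line, high degrees are no obstacle to approximation. The smallest interval supergraph can be approximated within a polylogarithmic factor [RAVI91], and optimal linear arrangement within $O(\sqrt{\log n})$ [JANF26].

For OEO the situation has been different. Minimizing $cost_1$ is NP-hard, by a reduction from optimal linear arrangement [YANN81]. The main method with a guarantee is nested dissection ([GEOR73], [LIPT79], [GILB88]). Agrawal, Klein, and Ravi [AGRA93] proved the ratios in Table 1.1 for it, where $\Delta$ is the maximum degree. They left open whether the dependence on $\Delta$ can be removed. To our knowledge, no polylogarithmic ratio for $cost_1$ or $cost_2$ was known for all graphs. Better balanced separators cannot by themselves supply one (§4.2.1).

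| Measure | [AGRA93] | This paper |
|---|---|---|
| Size of the factor, $cost_1$ | $O(\min\{\sqrt\Delta\log^4n,\ m^{1/4}\log^{3.5}n\})$ | $O(\log^3n)$ |
| Operation count, $cost_2$ | $O(\Delta\log^6n)$ | $O(\log^4n)$ |
| Elimination tree height | $O(\log^2n)$ | $O(\log^2n)$ |

**Table 1.1:** Ratios attained simultaneously by one ordering.

This paper removes the dependence on the degree. The main result, Theorem 4.1, also controls the whole distribution of column counts. For every ordering $\tau$ and every integer $t\ge1$, the number of our columns with count at least $ct\log n$ is at most $O(\log^3n)$ times the number of columns of $\tau$ with count at least $t$. Here $c$ is an absolute constant.

After the preliminaries of Section 2, we derive in Section 3 the lower bounds against which the algorithm is measured. Section 4 gives the algorithm and its analysis. Section 5 treats the fill-in itself. For minimum fill-in $k$, Natanzon, Shamir, and Sharan [NATA00] obtained the ratios $8k$ and $O(\Delta^{2.5}\log^4(k\Delta))$. We obtain $O(D\log^3(k+1))$, where $D\le\Delta$ is the degeneracy. This is polylogarithmic on planar graphs and on every other class of bounded degeneracy, but not on dense graphs.

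## 2 ORDERINGS AND CLUSTER TREES

**Definitions:** The *bag* of $v$ is $K_\sigma(v)=\{v\}\cup N(C_\sigma(v))$. The *filled graph* $G_\sigma$ joins each $v$ to every vertex of $N(C_\sigma(v))$. The elimination tree height, $height(\sigma)$, is the largest number of clusters that have a vertex in common. For real $x$, let

$$q_\sigma(x)=|\{v: d_\sigma(v)\ge x\}|.$$

A vertex set is *connected* if it is nonempty and induces a connected subgraph. We write $N[v]$ for $\{v\}\cup N(\{v\})$. □

We use the following standard facts.

**F1.** Every vertex of $N(C_\sigma(v))$ follows $v$. A connected set whose last vertex is $v$ is contained in $C_\sigma(v)$. Both statements are immediate from the definition. In particular, $G_\sigma$ has $cost_1(\sigma)$ edges.

**F2.** If $u\in K_\sigma(v)$, then $C_\sigma(v)\subseteq C_\sigma(u)$, by F1. Hence every bag is a clique of $G_\sigma$, and $height(\sigma)\ge1+\max_v d_\sigma(v)$.

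**F3.** $G_\sigma$ is a chordal supergraph of $G$, and every chordal supergraph of $G$ contains $G_\sigma$ for some $\sigma$ [ROSE76].

**F4.** A graph is chordal iff it is the intersection graph of a family of subtrees of a tree [GAVR74]. Induced subgraphs of chordal graphs are chordal. So is a graph obtained by gluing two chordal graphs along a clique.

### 2.1 Circuits

A circuit is a set of *cells* together with a family of nonempty sets of cells, called *nets*. A *cluster tree* is a rooted binary tree whose leaves are the cells. A net occupies the smallest subtree that contains its cells, and two nets *meet* if they occupy a common node. The *net graph* has a vertex for each net, with two nets adjacent when they share a cell.

**Lemma 2.1:** The least number of meeting pairs in a cluster tree equals the least $cost_1$ of an ordering of the net graph. From an ordering $\sigma$, a cluster tree with at most $cost_1(\sigma)$ meeting pairs can be built in polynomial time.

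**Proof:** By F4, the meeting pairs of any cluster tree form a chordal supergraph of the net graph. By F3, their number is at least the minimum of $cost_1$.

Conversely, begin with one tree per cell and process the nets in the order $\sigma$. For net $v$, merge, two at a time, all trees that contain a cell of $v$. The leaves of the resulting tree are the cells of the nets in $C_\sigma(v)$.

A net that occupies a node created in this step cannot precede $v$, since its cells would already have been in one tree. It also shares a cell with a net in $C_\sigma(v)$. So it belongs to $K_\sigma(v)$.

At the end, merge the remaining trees. No net occupies the nodes this creates. Nets that occupy a common leaf are adjacent. By F2, every meeting pair is therefore an edge of $G_\sigma$. □

## 3 LOWER BOUNDS

Fix an ordering $\tau$ and an integer $t\ge1$. Let $U$ be the union of the bags of $\tau$ that have at least $2t$ vertices. The first lemma says that $U$ is small when $\tau$ has few long columns. The second says that $U$, with a few more vertices, breaks up any prescribed vertex set. Together, they turn the absence of small separators into a lower bound on $q_\tau(t)$.

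**Lemma 3.1:** $|U|\le2q_\tau(t)$.

**Proof:** Call $v$ *high* if $d_\tau(v)\ge t$, and *low* otherwise. In a clique of $G_\tau$, all but the last $t$ vertices are high. In particular, each bag contains at most $t$ low vertices.

A low vertex $u\in U$ lies in a clique of size at least $2t$. The first $t$ vertices of this clique are high and precede $u$. So $u$ lies in the bags of at least $t$ high vertices.

Now count the pairs $(u,w)$ with $u\in U$ low, $w$ high, and $u\in K_\tau(w)$. There are at least $t$ for each $u$ and at most $t$ for each $w$. So $U$ contains at most $q_\tau(t)$ low vertices. It also contains at most $q_\tau(t)$ high ones. □

**Lemma 3.2:** For every $Z\subseteq V$ and every real $h\ge4t$, there is a set $X$ with $|X|\le4t|Z|/h$ such that every connected set $A$ disjoint from $U\cup X$ satisfies

$$|Z\cap(A\cup N(A))|\le h.$$

**Proof:** Scan the vertices in the order $\tau$. Mark $v$ if $C_\tau(v)$ contains more than $h/2$ vertices of $Z$ that lie in no cluster of a previously marked vertex. At most $2|Z|/h$ vertices get marked. Let $X$ be the union of those bags of marked vertices that have fewer than $2t$ elements. Then $|X|\le4t|Z|/h$, and $U\cup X$ contains the bag of every marked vertex.

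Let $v$ be the last vertex of $A$. Since $v\notin U\cup X$, it is unmarked and $|K_\tau(v)|<2t\le h/2$. By F1,

$$A\cup N(A)\subseteq C_\tau(v)\cup K_\tau(v).$$

Consider a marked vertex $w$ that precedes $v$. The set $A$ is connected, avoids $N(C_\tau(w))$, and contains the vertex $v\notin C_\tau(w)$. So $A$ neither meets $C_\tau(w)$ nor has a neighbor in it.

As $v$ is unmarked, it follows that $A\cup N(A)$ contains at most $h/2$ vertices of $Z\cap C_\tau(v)$. The bag of $v$ contributes at most $h/2$ more. □

Bottom-up marking of this kind is familiar from protrusion decompositions (see [FOMI12], for example). What matters here is that a single set $X$ serves all sets $A$, however many of them are adjacent to the same vertex of $Z$. This is why degrees do not enter the analysis.

## 4 APPROXIMATE SOLUTIONS

Throughout this section, $L=\lfloor\log_2n\rfloor+1\ge2$ and $\alpha=4L$.

### 4.1 Group Separators

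**Definitions:** Let $C$ be a connected set. Let $A_1,\dots,A_b$, $b\ge1$, be nonempty subsets of $C$, called *groups*. Groups may overlap or coincide. A set $Y\subseteq C$ is a *$\lambda$-separator* if each component of $G[C\setminus Y]$ meets at most $\lambda b$ groups. □

The next lemma combines a spreading linear program, as in [EVEN99], with the region growing method of [LEIG99] and [GARG96].

**Lemma 4.1:** A $\frac12$-separator that is at most $\alpha$ times as large as a smallest $\frac14$-separator can be found in deterministic polynomial time.

**Proof:** Minimize $\sum_{v\in C}y_v$ subject to $y_v\ge0$, $0\le x_{v,i}\le1$, and

$$\begin{aligned}
x_{v,i}&\le y_v&&\text{for } v\in A_i,\\
x_{v,i}&\le x_{u,i}+y_v&&\text{for all } i \text{ and all adjacent } u,v\in C,\\
\textstyle\sum_i x_{v,i}&\ge3b/4&&\text{for } v\in C.
\end{aligned}$$

Every $\frac14$-separator $Y$ gives a feasible solution of value $|Y|$. Take $y$ to be its indicator. Set $x_{v,i}=0$ if $v\notin Y$ and the component of $v$ in $G[C\setminus Y]$ meets $A_i$, and set $x_{v,i}=1$ otherwise. So it suffices to find a $\frac12$-separator of size at most $\alpha y^*$, where $y^*$ is the optimal value.

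Take an optimal solution, and write $y(S)=\sum_{v\in S}y_v$. The *length* of a path is the sum of $y$ over its vertices, including its ends. Every path in $G[C]$ from $v$ to $A_i$ has length at least $x_{v,i}$. Hence $y^*>0$. Also, at most $b/2$ groups are within distance $1/2$ of any vertex $v$, since otherwise $\sum_i x_{v,i}<3b/4$.

Start with $R=C$. While $R\ne\emptyset$, pick $v\in R$ and let $\delta(u)$ be the distance from $v$ to $u$ in $G[R]$. For $0\le r\le1/2$, define

$$I(r)=\{u\in R:\delta(u)\le r\},\qquad Y(r)=\{u\in R:\delta(u)-y_u\le r<\delta(u)\}.$$

The set $I(r)\cup Y(r)$ contains $v$ and all neighbors of $I(r)$ in $R$. We claim that some $r$ satisfies

$$|Y(r)|\le2L\,\bigl(y^*/n+y(I(r)\cup Y(r))\bigr). \tag{2}$$

To see this, let $g(r)=y^*/n+\int_0^r|Y(s)|\,ds$. A vertex $u$ contributes at most $y_u$ to the integral, and it contributes only if it is in $I(r)\cup Y(r)$. So

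$$g(r)\le y^*/n+y(I(r)\cup Y(r))\le(n+1)y^*/n.$$

If (2) failed for every $r$, then $g'>2Lg$ at all but finitely many points. This would give $g(1/2)>e^Ly^*/n\ge(n+1)y^*/n$, a contradiction.

The sets $I(r)$ and $Y(r)$ change at no more than $2n$ values of $r$, so a suitable $r$ is found by enumeration. Add $Y(r)$ to the output and delete $I(r)\cup Y(r)$ from $R$.

There are at most $n$ rounds, and the deleted sets are disjoint. By (2), the output has at most $4Ly^*$ vertices. Each component left by its removal lies in one of the sets $I(r)$, and so meets at most $b/2$ groups. □

We call this algorithm *Separate*. Its output is never empty, because $C$ itself meets all the groups.

### 4.2 Dissection

The ordering algorithm applies procedure *Dissect* (Figure 4.1) to each component of $G$ and concatenates the results. The procedure first tries to shrink the boundary of the current set cheaply. It halves the set only when this fails.

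```
PROCEDURE Dissect(C);
    (* Return an ordering of the connected set C *)
    Step 1: B := N(C);
    Step 2: IF B is not empty THEN
                form one group for each vertex of B, consisting of
                its neighbors in C, and let Y' be the output of
                Separate for these groups;
    Step 3: IF B is not empty and |Y'| < |B|/4 THEN
                Y := Y'                               (* trimming call *)
            ELSE                                      (* halving call *)
                form the group {v} for each v in C, and let Y be
                the output of Separate for these groups;
    Step 4: apply Dissect to each component of G[C - Y];
    Step 5: RETURN these orderings one after another,
            followed by the vertices of Y in any order;
END Dissect;
```

**Figure 4.1**

Since $Y$ is never empty, there are at most $n$ calls, and the running time is polynomial.

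Treewidth algorithms such as that of [BODL95] also split the boundary of a subproblem. Here the separator is taken entirely inside $C$, and a boundary vertex may remain adjacent to many of the resulting components.

#### 4.2.1 An Example

Take a clique $B_0$ of $s^2$ vertices and $3s^2$ disjoint gadgets. A gadget consists of a vertex $z$ and sets $P,Q,R$ of sizes $2s,s,2s$. Make each of $B_0\cup\{z\}$, $\{z\}\cup P$, $P\cup Q$, and $Q\cup R$ a clique. This graph is chordal, so the least $cost_1$ is $m=\Theta(s^4)$.

Consider nested dissection with exact separators. It always removes a smallest set that leaves components of at most half the current size.

Its first separator is $B_0$. Indeed, any other set of at most $s^2$ vertices misses a vertex of $B_0$ and $2s^2$ whole gadgets, which together form more than half the graph. In each gadget the separator is $Q$, since any other set of at most $s$ vertices leaves a connected set of at least $4s$ vertices.

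The cluster of every vertex of $Q$ now contains $z$, and so is adjacent to all of $B_0$. The cost is at least $3s^5$. The ratio is therefore $\Omega(s)$, and $s=\Theta(\sqrt\Delta)=\Theta(m^{1/4})$.

Suppose instead that *Dissect* is applied to a gadget. Every group in Step 2 equals $\{z\}$, so $Y'$ contains $z$ and has at most $\alpha$ vertices. For large $s$ this is a trimming call, and it cuts the rest of the gadget off from $B_0$.

### 4.3 Analysis

Let $\sigma$ be the ordering produced. The calls form a forest. Two calls have disjoint sets $C$ unless one is an ancestor of the other. The *width* of a call is $f=|B|+|Y|$. Every call has the following properties.

**P1.** The boundary of each child is contained in $B\cup Y$. By induction, all vertices of $B$ follow all vertices of $C$.

**P2.** Each $v\in Y$ has $C_\sigma(v)\subseteq C$, by P1. Hence $K_\sigma(v)\subseteq B\cup Y$ by F1, and $d_\sigma(v)<f$.

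**P3.** In a trimming call, $f<5|B|/4$. The boundary of each child has size at most $|B|/2+|Y|<3|B|/4$.

**P4.** In a halving call, each child has at most $|C|/2$ vertices.

The *level* of a call is the number of halving calls among it and its ancestors. The roots are halving calls. By P4, all levels lie between $1$ and $L$. For a level $j$ and a real $T>0$, define

- $W_j(T)$ = the sum of $f$ over the halving calls of level $j$ with $f\ge T$;
- $M_j(T)$ = the sum of $|Y|$ over the trimming calls of level $j$ with $|B|\ge T$.

Both are nonincreasing in $T$. The sets $Y$ partition $V$, so P2 and P3 give

$$q_\sigma(5T/4)\le\sum_{j=1}^L\bigl(W_j(T)+M_j(T)\bigr). \tag{3}$$

In the next two lemmas, $\tau$ is any ordering, $t\ge1$ is an integer, and $U$ is as in Section 3.

**Lemma 4.2:** If $T\ge160\alpha t$, then $W_j(T)\le20\alpha\,q_\tau(t)$.

**Proof:** Consider a halving call, and let $u=|U\cap C|$.

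If $|C|\ge16t$, apply Lemma 3.2 with $Z=C$ and $h=|C|/4$. Then $(U\cup X)\cap C$ is a $\frac14$-separator for the singleton groups, of size at most $u+16t$. If $|C|<16t$, then $C$ itself is such a separator. In either case, $|Y|\le\alpha(u+16t)$.

If $|B|\ge16t$, apply Lemma 3.2 with $Z=B$ and $h=|B|/4$. This time $(U\cup X)\cap C$ is a $\frac14$-separator for the groups of Step 2. Since the test in Step 3 failed,

$$|B|\le4|Y'|\le4\alpha(u+16t).$$

The resulting bound on $|B|$ is trivially true when $|B|<16t$.

Thus $f\le5\alpha u+80\alpha t$. When $f\ge T$, this implies $f\le10\alpha u$. The halving calls of one level have disjoint sets $C$, so $W_j(T)\le10\alpha|U|$. Now use Lemma 3.1. □

**Lemma 4.3:** If $T\ge16t$, then

$$M_j(T)-M_j(4T/3)\le2\alpha\,q_\tau(t)+\frac{16\alpha t}{T}\bigl(W_j(T)+M_j(T)\bigr).$$

**Proof:** Let $Z$ be the union of the sets $B\cup Y$ of the calls counted in $W_j(T)$ and the sets $Y$ of the calls counted in $M_j(T)$. Then $|Z|\le W_j(T)+M_j(T)$.

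Take a trimming call of level $j$ with $|B|\ge T$, and follow its ancestors up to the halving call of level $j$. By P3, the boundaries of the trimming calls on this path grow in size as we go up. By P1, the topmost of these boundaries is no larger than the width of the halving call. So every call on the path is counted in $W_j(T)$ or $M_j(T)$. Repeated use of P1 now gives $B\subseteq Z$.

Apply Lemma 3.2 to $Z$ with $h=T/4$, obtaining a set $X$ with $|X|\le16t|Z|/T$. For each call counted in $M_j(T)$, every component of $G[C\setminus(U\cup X)]$ has at most $T/4\le|B|/4$ neighbors in $B$. By Lemma 4.1, the call has

$$|Y|\le\alpha\,|(U\cup X)\cap C|. \tag{4}$$

The difference $M_j(T)-M_j(4T/3)$ counts the trimming calls of level $j$ with $T\le|B|<4T/3$. By P3, none of these is an ancestor of another. So their sets $C$ are disjoint, and summing (4) over them gives at most $\alpha(|U|+|X|)$. Lemma 3.1 completes the proof. □

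**Theorem 4.1:** Let $G$ be any graph with $n\ge2$ vertices, and let $L=\lfloor\log_2n\rfloor+1$. In deterministic polynomial time, the algorithm of §4.2 finds an ordering $\sigma$ such that, for every ordering $\tau$:

a) $q_\sigma(800Lt)\le108L^3\,q_\tau(t)$ for every integer $t\ge1$;

b) $cost_p(\sigma)\le800L^2(2200L)^p\,cost_p(\tau)$ for every real $p\ge1$;

c) $height(\sigma)\le1280L^2\,height(\tau)$.

**Proof:** a) Let $T_i=160\alpha t(4/3)^i$. Since $(4/3)^{3L}>n$, we have $M_j(T_{3L})=0$. Also, $\sum_{i\ge0}16\alpha t/T_i=2/5$. Sum Lemma 4.3 over $T_0,\dots,T_{3L-1}$ and use Lemma 4.2 to get

$$M_j(T_0)\le6\alpha L\,q_\tau(t)+\tfrac25\bigl(20\alpha\,q_\tau(t)+M_j(T_0)\bigr).$$

So $M_j(T_0)\le(10L+14)\alpha\,q_\tau(t)$, and

$$W_j(T_0)+M_j(T_0)\le(10L+34)\alpha\,q_\tau(t)\le27\alpha L\,q_\tau(t).$$

Substitute this into (3), noting that $\alpha=4L$ and $5T_0/4=800Lt$.

b) Here we let $t$ vary with the scale. For $i\ge0$, put

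$$T_i=160\alpha(4/3)^i,\qquad t_i=\lfloor(4/3)^i\rfloor,\qquad a_i=q_\tau(t_i).$$

Let $\rho=(4/3)^p\ge4/3$ and $S=\sum_i\rho^ia_i$.

A vertex with $d_\tau(v)=d\ge1$ is counted in $a_i$ only if $(4/3)^i<2d$. So it contributes at most $4(2d)^p$ to $S$. A vertex with $d=0$ contributes nothing. Hence

$$S\le4\cdot2^p\,cost_p(\tau). \tag{5}$$

Lemmas 4.2 and 4.3, applied with $T_i$ and $t_i$, give

$$W_j(T_i)\le20\alpha a_i,\qquad \tfrac9{10}M_j(T_i)\le M_j(T_{i+1})+4\alpha a_i.$$

Multiply the second inequality by $\rho^i$ and sum over $i$. Only finitely many terms are nonzero, and $1/\rho\le3/4$, so

$$\bigl(\tfrac9{10}-\tfrac34\bigr)\sum_i\rho^iM_j(T_i)\le4\alpha S.$$

Thus $\sum_i\rho^iM_j(T_i)\le27\alpha S$. By (3),

$$\sum_i\rho^i\,q_\sigma(5T_i/4)\le47\alpha LS. \tag{6}$$

A vertex with $5T_i/4\le d_\sigma(v)<5T_{i+1}/4$ contributes at most $(800\alpha/3)^p\rho^i$ to $cost_p(\sigma)$. By (5) and (6), all such vertices together contribute at most

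$$188\alpha L\,(1600\alpha/3)^p\,cost_p(\tau).$$

The other vertices have $d_\sigma(v)<200\alpha$. In any ordering, $d(v)=0$ exactly when $v$ is the last vertex of a component of $G$. So $q_\sigma(1)=q_\tau(1)\le cost_p(\tau)$, and these vertices contribute at most $(200\alpha)^p\,cost_p(\tau)$. Adding the two contributions, with $\alpha=4L$, proves b).

c) Let $t=1+\max_vd_\tau(v)$. Then $q_\tau(t)=0$, and $t\le height(\tau)$ by F2. By Lemma 4.2, every halving call has width less than $160\alpha t$.

Fix a vertex $u$. By P2, if $u\in C_\sigma(v)$, then $v$ belongs to the set $Y$ of a call whose set $C$ contains $u$. These calls form a path from a root.

On this path, each level consists of a halving call of some width $f$, followed by trimming calls. The halving call has $|Y|\le f$. By P1 and P3, the sets $Y$ of the trimming calls have total size at most $\frac f4\sum_{i\ge0}(3/4)^i=f$. So $u$ lies in at most $320\alpha tL=1280L^2t$ clusters. □

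Taking $p=1$ and $p=2$ gives the first two rows of Table 1.1. Lemma 2.1 gives the following.

**Corollary 4.1:** For a circuit with $n\ge2$ nets of arbitrary sizes, a cluster tree whose number of meeting pairs is within $O(\log^3n)$ of the minimum can be found in polynomial time. □

The minimum of $\max_vd_\tau(v)$ over all $\tau$ is the treewidth of $G$, so part a) also approximates treewidth within $O(\log n)$. Since treewidth is NP-hard to approximate within any constant [BONN26], the factor $800L$ in a) cannot be replaced by a constant unless P = NP. For treewidth alone, or height alone, better ratios than ours are known ([FEIG08], [ANAN26]).

## 5 COUNTING ONLY THE ADDED EDGES

**Definitions:** The *degeneracy* of $G$ is the least $D$ such that every nonempty subgraph has a vertex of degree at most $D$. A vertex $v$ *forces* a nonadjacent pair $\{a,b\}$ if $a,b\in N(C)$ for some component $C$ of $G-N[v]$. Equivalently, $a,v,b$ are consecutive on a chordless cycle of length at least four. □

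We reduce the graph to $O(k)$ vertices and apply Theorem 4.1 to what remains. This plan is that of [KAPL99] and [NATA00], and the forcing condition goes back to [LEKK62]. Our reduction uses a matching to give each pair it adds a forcing vertex of its own. This keeps the chordal supergraph of the reduced graph small.

**Theorem 5.1:** Let $G$ have degeneracy $D$ and minimum fill-in $k\ge1$. A set of $O(Dk\log^3(k+1))$ edges whose addition makes $G$ chordal can be found in deterministic polynomial time.

**Proof:** Let $H$ be a chordal supergraph of $G$ with $k$ added edges. If $v$ forces $\{a,b\}$, then $H$ contains $ab$ or an added edge at $v$. Otherwise, $v$ and a shortest path from $a$ to $b$ in $H[C\cup\{a,b\}]$ would form a chordless cycle.

Form the bipartite graph that joins each vertex of $G$ to the pairs it forces. The added edges of $H$, together with their ends, give a vertex cover of this graph of size at most $3k$. Compute a minimum vertex cover, consisting of a vertex set $X_0$ and a set $F$ of pairs. Then:

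- $|X_0|+|F|\le3k$.
- Every pair forced by a vertex outside $X_0$ is in $F$.
- By König's theorem, the pairs $e\in F$ are matched to distinct vertices $u_e\notin X_0$, where $u_e$ forces $e$.

Let $X$ consist of $X_0$ and the ends of the pairs in $F$, so that $|X|\le6k$. Let $G^+$ be $G$ with the pairs of $F$ added as edges.

*Claim 1: In $G^+$, no vertex $v\notin X$ forces a pair.*

Neighborhoods in the proof of this claim are taken in $G$. The vertex $v$ has the same neighbors in $G$ and $G^+$. Let $C$ be a component of $G-N[v]$. Since $v\notin X_0$, the set $N(C)$ is a clique of $G^+$. So it suffices to show that no pair $e=\{c,a\}\in F$ has $c\in C$ and $a\notin C\cup N(C)$.

Suppose that there is such a pair, and let $u=u_e$. As $u$ is adjacent to both $c$ and $a$, it lies in $N(C)$, and is therefore adjacent to $v$. Let $Q$ be a component of $G-N[u]$ with $c,a\in N(Q)$.

A path from $c$ to $a$ with interior in $Q$ has an interior vertex in $N(C)$. That vertex is adjacent to $v$, so $v\in N(Q)$. Hence $u$ forces the nonadjacent pair $\{c,v\}$. Since $u\notin X_0$, this pair is in $F$, contrary to $v\notin X$.

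*Claim 2: $G^+[X]$ has a chordal supergraph with $O(Dk)$ edges.*

Let $X'=X\cup\{u_e:e\in F\}$. Then $|X'|\le9k$, so $H[X']$ has at most $9Dk+k$ edges. Represent $H[X']$ by subtrees $T_x$ of a tree.

Assign each pair in $F$ to one of its two ends. For $x\in X$, let $T'_x$ be the union of $T_x$ and the subtrees $T_{u_e}$ for the pairs $e$ assigned to $x$. Since $u_e$ is adjacent to both ends of $e$, each $T'_x$ is a subtree, and the intersection graph of the $T'_x$ contains $G^+[X]$.

The vertices $u_e$ are distinct, so each old subtree is used in at most two new ones. The number of intersecting pairs is therefore at most $4(9Dk+k)+9k$. This proves the claim.

By Claim 2 and Theorem 4.1 b), we can find a chordal supergraph $H'$ of $G^+[X]$ with $O(Dk\log^3(k+1))$ edges. We now restore the vertices outside $X$, one at a time, without adding further edges.

Let $v$ be the next vertex. Let $J$ be the subgraph of $G^+$ induced by $v$ and the vertices already present, and let $H'$ be the current chordal supergraph of $J-v$. Take neighborhoods in $J$. By Claim 1, $v$ is on no chordless cycle of length at least four in $G^+$, and hence on none in $J$. So $N(C)$ is a clique for each component $C$ of $J-N[v]$.

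Take the subgraph of $H'$ induced by the neighbors of $v$, and join $v$ to all its vertices. This graph is chordal. For each $C$, glue $H'[C\cup N(C)]$ to it along $N(C)$. By F4, the result is a chordal supergraph of $J$. Each of its edges belongs to $J$ or to $H'$. Use it as the new $H'$.

At the end we have a chordal supergraph of $G$ whose added edges, including those of $F$, all belong to the initial $H'$. □

## 6 CONCLUSIONS

For every graph, one efficiently computable elimination ordering is within polylogarithmic factors of optimal in size, work, and height. The algorithm is nested dissection with one extra test, which shrinks the boundary of a subproblem whenever a small separator for doing so is found. We have not tuned the constants or the running time, and have made no experimental evaluation.

For the number of added edges, our ratio is polylogarithmic when the degeneracy is polylogarithmic (Theorem 5.1), or when the minimum fill-in is at least $m/\log^{O(1)}n$ (Theorem 4.1). We have not obtained such a ratio for this measure on all graphs, and that question remains open.

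## 7 REFERENCES

AGRA93 Agrawal A., P.Klein and R.Ravi, *Cutting Down on Fill Using Nested Dissection: Provably Good Elimination Orderings*, in Graph Theory and Sparse Matrix Computation, Springer, 1993, pp 31-55.

ANAN26 Anand A., *Greedy Region Growing: Improved Approximations for Cutwidth, Pathwidth, Flow-Expander Decomposition, and More*, arXiv:2610.17237, 2026.

BHAS87 Bhasker J. and S.Sahni, *Optimal Linear Arrangement of Circuit Components*, J. VLSI and Computer Systems, 2, 1987.

BODL95 Bodlaender H.L., J.R.Gilbert, H.Hafsteinsson and T.Kloks, *Approximating Treewidth, Pathwidth, Frontsize, and Shortest Elimination Tree*, J. Algorithms, 18, 1995, pp 238-255.

BONN26 Bonnet É., *Constant-Factor Hardness of Treewidth and Related Parameters*, arXiv:2612.04558, 2026.

EVEN99 Even G., J.Naor, S.Rao and B.Schieber, *Fast Approximate Graph Partitioning Algorithms*, SIAM J. Computing, 28, 1999, pp 2187-2214.

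FEIG08 Feige U., M.Hajiaghayi and J.R.Lee, *Improved Approximation Algorithms for Minimum Weight Vertex Separators*, SIAM J. Computing, 38, 2008, pp 629-657.

FOMI12 Fomin F.V., D.Lokshtanov, N.Misra and S.Saurabh, *Planar F-Deletion: Approximation, Kernelization and Optimal FPT Algorithms*, Proc. 53rd FOCS, 2012, pp 470-479.

GARG96 Garg N., V.V.Vazirani and M.Yannakakis, *Approximate Max-Flow Min-(Multi)Cut Theorems and Their Applications*, SIAM J. Computing, 25, 1996, pp 235-251.

GAVR74 Gavril F., *The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs*, J. Combinatorial Theory B, 16, 1974, pp 47-56.

GEOR73 George A., *Nested Dissection of a Regular Finite Element Mesh*, SIAM J. Numer. Anal., 10, 1973, pp 345-363.

GILB88 Gilbert J.R., *Some Nested Dissection Order Is Nearly Optimal*, Information Processing Letters, 26, 1988, pp 325-328.

JANF26 Janfaza A. and M.Qaempanah, *Approximating Static and Offline Dynamic Minimum Linear Arrangement*, arXiv:2612.36378, 2026.

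KAPL99 Kaplan H., R.Shamir and R.E.Tarjan, *Tractability of Parameterized Completion Problems on Chordal, Strongly Chordal, and Proper Interval Graphs*, SIAM J. Computing, 28, 1999, pp 1906-1922.

LEIG99 Leighton T. and S.Rao, *Multicommodity Max-Flow Min-Cut Theorems and Their Use in Designing Approximation Algorithms*, J. ACM, 46, 1999, pp 787-832.

LEKK62 Lekkerkerker C.G. and J.C.Boland, *Representation of a Finite Graph by a Set of Intervals on the Real Line*, Fundamenta Mathematicae, 51, 1962, pp 45-64.

LIPT79 Lipton R.J., D.J.Rose and R.E.Tarjan, *Generalized Nested Dissection*, SIAM J. Numer. Anal., 16, 1979, pp 346-358.

NATA00 Natanzon A., R.Shamir and R.Sharan, *A Polynomial Approximation Algorithm for the Minimum Fill-In Problem*, SIAM J. Computing, 30, 2000, pp 1067-1079.

RAVI91 Ravi R., A.Agrawal and P.Klein, *Ordering Problems Approximated: Single-Processor Scheduling and Interval Graph Completion*, Proc. 18th ICALP, 1991, pp 751-762.

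ROSE76 Rose D.J., R.E.Tarjan and G.S.Lueker, *Algorithmic Aspects of Vertex Elimination on Graphs*, SIAM J. Computing, 5, 1976, pp 266-283.

YANN81 Yannakakis M., *Computing the Minimum Fill-In Is NP-Complete*, SIAM J. Algebraic and Discrete Methods, 2, 1981, pp 77-79.
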